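\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{prf}[1][Proof]{\par\emph{#1: }}{\hfill QED.\par}
\newcommand{\CT}{\mathrm{CT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Bounds on the Distance Lost in Puncturing Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(n,d)$ permutation array is a subset of $S_n$ with pairwise
Hamming distances at least $d$. The standard way to reduce its
length by $k$, called contraction, may reduce distances by $3k$. We
ask whether any other map from $S_n$ to $S_{n-k}$ does better. First
we prove that none does when $k$ is fixed and $n$ is large. In that
range every map of bounded loss agrees with contraction, up to an
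isometry and a polylogarithmic error, on almost all permutations.
Next we show that for every $k$ some map loses at most
$2k+10\sqrt{n\ln n}$. This is asymptotically optimal when
$k/\sqrt{n\ln n}\to\infty$ and $k=n^{1/2+o(1)}$, and it gives a new
recursive bound on sizes of permutation arrays. Finally, when $k$ is
proportional to $n$, the least loss is $(1+o(1))k$.
\end{abstract}

\section{Introduction}
Let $S_n$ be the symmetric group on $Z_n=\{0,1,\ldots,n-1\}$, with
the Hamming distance $d(x,y)$. An $(n,d)$ permutation array (PA) is a
subset of $S_n$ whose distinct members are at distance at least $d$,
and $P(n,d)$ is the largest size of such a set. These arrays are used
for coded modulation on power lines~\cite{Vinck,CCD}.

An ordinary code can be punctured in $k$ coordinates at a cost of at
most $k$ in distance. A punctured permutation has to be repaired, and
the repair can create new agreements. The repair of Yang, Chen and
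Yuan~\cite{YCY} costs up to $3$ per symbol. We study whether this
cost belongs to their construction or to the symmetric group itself.

\subsection{Concepts and Notations}
A \emph{cell} is a pair $(i,j)$, lying in row $i$ and column $j$. Rows
and columns are called \emph{lines}. We identify $x\in S_n$ with its
set of cells $(i,x(i))$, so that $d(x,y)=n-|x\cap y|$. Throughout,
$m=n-k$ and $L=\ln n$. As in~\cite{YCY}, $P[n,r]$ is the largest size
of a subset of $S_n$ of diameter at most $r$.

The \emph{loss} of a map $f:X\to S_m$, where $X\subseteq S_n$, is the
maximum over $x,y\in X$ of
\begin{equation}\label{eq:loss}
d(x,y)-d(f(x),f(y))=k+|f(x)\cap f(y)|-|x\cap y|.
\end{equation}
Nothing is assumed about the form of $f$. Let $\Lambda(n,k)$ be the
least loss of a map defined on all of $S_n$. A pair at distance $n$
shows that $\Lambda(n,k)\geq k$.

By averaging, every PA has a translate with at least a fraction
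$|X|/n!$ of its members in $X$. Hence a map on $X$ of loss at most
$\lambda$ gives
\begin{equation}\label{eq:transfer}
P(n-k,d-\lambda)\geq\frac{|X|}{n!}P(n,d)\qquad\mbox{for all }d>\lambda.
\end{equation}

\subsection{Previous Work on Contraction}
The \emph{contraction} $\CT(x)\in S_{n-1}$ is obtained by deleting
$n-1$ from the cycle notation of $x$.

\begin{prop}\cite[Sec.~IV]{YCY}.\label{prop:YCY}
The map $\CT$ has loss at most $3$, and a set of $2(n-1)!$
permutations can be mapped to $S_{n-1}$ with loss at most $2$. Thus
$P(n-1,d-3)\geq P(n,d)$ for $d>3$, and
$P(n-1,d-2)\geq\frac2nP(n,d)$ for $d>2$.
\end{prop}

Iteration gives $\Lambda(n,k)\leq3k$. Later work keeps the map $\CT$
and looks for arrays on which it behaves better. Bereg, Levy and
Sudborough~\cite{BLS}, who named it, showed that a drop of $3$
requires a $3$-cycle in $x^{-1}y$. Bereg et al.~\cite{BMMMS} found
large subsets of $AGL(1,q)$ and $PGL(2,q)$ whose minimum distance
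drops by at most $2$. Amarra, Briones and Loquias treated general $k$.

\begin{prop}\cite[Theorem~5.2]{ABL}.\label{prop:ABL}
If $x^{-1}y$ has no cycle of length $3,5,\ldots,2k+1$, then
$d(\CT^k(x),\CT^k(y))\geq d(x,y)-2k$.
\end{prop}

Farahat~\cite{Far} proved that the isometries of $S_n$ are the maps
$x\mapsto\alpha x^{\pm1}\beta$. Stability theorems are known for
approximate homomorphisms into symmetric groups~\cite{BC,DT}, but our
maps need not respect multiplication. We know of no earlier study of
$\Lambda(n,k)$.

\subsection{Our New Results}
For fixed $k$, contraction cannot be improved. Moreover, the best way
to trade size for distance in (\ref{eq:transfer}) is, up to a
polylogarithmic factor, to fix some points and contract the others.

\begin{thm}\label{thm:three}
Fix integers $k\geq1$ and $0\leq\lambda<3k$, and let
$j=\lfloor\lambda/3\rfloor$. For all sufficiently large $n$, a largest
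set $X\subseteq S_n$ having a map to $S_{n-k}$ of loss at most
$\lambda$ satisfies
\[
(n-k+j)!\leq|X|\leq(n-k+j)!\,(\ln n)^{52k}.
\]
In particular, $\Lambda(n,k)=3k$ for fixed $k$ and sufficiently large
$n$.
\end{thm}

For $k\geq2$ this does not follow by bounding the fibres of the map.
The sets of diameter $2k+1$ in \cite[Sec.~III]{YCY} already have at
least $n!/(n-k)!$ members when $n$ is large. Instead we determine the
structure of the map, which also gives the following.

\begin{thm}\label{thm:rigid}
Fix integers $k,\lambda,a\geq0$ and let $n\to\infty$. Suppose that
$X\subseteq S_n$, $|X|\geq n!/n^a$, and $f:X\to S_{n-k}$ has loss at
most $\lambda$. Then there is an isometry $\phi$ of $S_n$ such that
\[
d\big(f(x),\CT^k(\phi(x))\big)\leq(\ln n)^{15}
\]
for all but $o(|X|)$ members $x$ of $X$.
\end{thm}

Secondly, when many symbols are removed together, the cost per symbol
falls to $2$ and eventually to $1$.

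\begin{thm}\label{thm:two}
For all $1\leq k<n$,
\[
\Lambda(n,k)\leq2k+10\sqrt{n\ln n}.
\]
If $k\to\infty$ and $k\leq n^{1/2+o(1)}$, then
$\Lambda(n,k)\geq(2-o(1))k$.
\end{thm}

\begin{thm}\label{thm:one}
$\Lambda(n,k)=k+o(n)$ as $n\to\infty$, uniformly in $k$.
\end{thm}

The maps in Theorems~\ref{thm:two} and~\ref{thm:one} come from
probabilistic arguments and are not explicit.

\section{Structure of Maps of Bounded Loss by Spread Approximation}
\label{sec:structure}
In this section $X$ and $f$ are as in Theorem~\ref{thm:rigid} and $n$
is sufficiently large. Asymptotic notation depends only on
$k,\lambda,a$, and ``whp'' means with probability $1-o(1)$. Put
\[
\tau=a+\lambda+1,\qquad\eps=\frac1{20\tau},\qquad\nu=n!\,e^{-L^2}.
\]
Cells in $Z_n^2$ are \emph{source cells}, and cells in $Z_m^2$ are
\emph{target cells}. We shall find a single map $\psi$ from target
cells to source cells that, for almost every $x$, sends almost all
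cells of $f(x)$ to distinct cells of $x$.

For $H\subseteq X$, source cells $V$ and target cells $A$, write
\[
H(V)=\{x\in H:V\subseteq x\},\qquad H[A]=\{x\in H:A\subseteq f(x)\}.
\]
Call $H$ \emph{large} if $|H|\geq n!\,n^{-O(1)}$. At most
$(Q+1)^\lambda$ permutations lie within distance $\lambda$ of a given
one and agree with it outside $Q$ given positions. In particular,
each fibre of $f$ has at most $(n+1)^\lambda$ members.

\begin{defn}
A nonempty family $H$ is \emph{$r$-spread with kernel $R$} if $H=H(R)$
and $|H(V)|\leq r^{-|V|}|H|$ for every $V$ disjoint from $R$.
\end{defn}

The first two lemmas follow the spread approximation method of
Kupavskii and Zakharov~\cite{KZ}.

\begin{lem}\label{lem:pieces}
(i) Apart from at most $|H|/L$ members, a large family $H$ can be
partitioned into large $n^{1-\eps}$-spread pieces with kernels of
size $O(1)$.

(ii) Let $|H|\geq n!\,n^{-s}/2$ for an integer $s=O(1)$. Apart from at
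most $|H|/L$ members, $H$ can be partitioned into $L^2$-spread pieces
with kernels of size at most $s$.
\end{lem}
\begin{prf}
Let $r=n^{1-\eps}$ or $r=L^2$. While the remaining family $H'$ has
more than $|H|/L$ members, take a maximal $R$ with
$|H'(R)|\geq r^{-|R|}|H'|$ and remove $H'(R)$. This piece is
$r$-spread by maximality. Since
$|H'(R)|\leq(n-|R|)!\leq n!(e/n)^{|R|}$, we have
$(n/(er))^{|R|}\leq L\,n!/|H|$. Both claims follow.
\end{prf}

\begin{lem}\label{lem:pair}
(i) If $H,H'$ are $L^2$-spread with kernels $R,R'$ of size $O(1)$,
then $x\cap y=R\cap R'$ for some $x\in H$ and $y\in H'$.

(ii) Let $H$ be $n^{1-\eps}$-spread with kernel $R$, and let $V$
consist of $j\leq\tau$ cells outside $R$. Every $H'\subseteq H(V)$
with $|H'|\geq(2n)^{-j}|H|$ is $L^2$-spread with kernel $R\cup V$.
\end{lem}
\begin{prf}
We use the spread lemma of Alweiss et al.~\cite{ALWZ}, in the form
that follows from \cite[Theorem~4]{KZ}. There is an absolute constant
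$C$ such that, if a family of sets of size at most $n$ is
$(C\ln n)$-spread with empty kernel, then a uniformly random subset
of the ground set contains a member with probability more than $1/2$.

For (i), discard the members of $H$ meeting $R'\setminus R$ and those
of $H'$ meeting $R\setminus R'$. Only a fraction $o(1)$ is discarded.
So the remaining sets $x\setminus R$ form an $(L^2/2)$-spread family,
as do the sets $y\setminus R'$. Hence some set of cells contains an
$x\setminus R$ while its complement contains a $y\setminus R'$.

For (ii), a nonempty $V'$ disjoint from $R\cup V$ satisfies
$|H'(V')|/|H'|\leq(2n)^jn^{-(1-\eps)(j+|V'|)}\leq L^{-2|V'|}$.
\end{prf}

\begin{lem}\label{lem:conc}
(i) Let $K\geq L^3$ and let $W$ be a set of at most $nK$ target cells.
At most $\nu$ members of $X$ have $|f(x)\cap W|>4K$.

(ii) For every $H\subseteq X$ there is a set $W(H)$ of at most $2nL^6$
target cells such that
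\[
\Big||H[c]|-\frac{|H|}m\Big|\leq\frac{|H|}{mL}+\nu
\qquad\mbox{for all }c\notin W(H).
\]
Both statements also hold for source cells, with $x$ and $n$ in place
of $f(x)$ and $m$.
\end{lem}
\begin{prf}
For uniform $u\in S_m$ and $\mu=|W|/m$, Chatterjee's
inequality~\cite[Proposition~1.1]{Cha} states that
\[
\Pr\big(\big||u\cap W|-\mu\big|\geq z\big)\leq2e^{-z^2/(4\mu+2z)}.
\]
Taking $z=2K$ and using the bound on fibres gives (i).

If $|W|\geq mL^6$, take $z=\mu/(2L)$. Then all but $\nu/n$ members of
$X$ have $\big||f(x)\cap W|-\mu\big|\leq z$. So the average of $|H[c]|$
over $c\in W$ is within $|H|/(2mL)+\nu$ of $|H|/m$. Therefore fewer
than $mL^6$ cells violate (ii) from above, and fewer than $mL^6$ from
below. The proof for source cells is the same.
\end{prf}

\begin{defn}
A random sequence $(c_1,\ldots,c_t)$ of $t=O(1)$ target cells is
\emph{$K$-diffuse} if the following holds. Whenever a set $W_B$ of at
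most $nK$ target cells is assigned to every shorter sequence $B$, whp
$c_i\notin W_{(c_1,\ldots,c_{i-1})}$ for all $i$, uniformly over the
assignments.
\end{defn}

This property survives conditioning on an event that holds whp.

\begin{lem}\label{lem:diffuse}
(i) Let $K\geq L^3$, let $x$ be uniform in a large subfamily of $X$,
and let $c_1,\ldots,c_t$ be random cells of $f(x)$. Suppose that,
given $f(x),c_1,\ldots,c_{i-1}$, each value of $c_i$ has probability
$O(1/(KL))$. Then the sequence is $K$-diffuse.

(ii) If $A=(c_1,\ldots,c_t)$ is $L^7$-diffuse and $H\subseteq X$, then
whp
\[
|H[A]|=(1+O(1/L))\,n^{-t}|H|+O(\nu).
\]
If a family $H_c\subseteq X[c]$ is given for each $c$, then whp
$|H_{c_1}[A]|=(1+O(1/L))\,n^{1-t}|H_{c_1}|+O(\nu)$.
\end{lem}
\begin{prf}
There are $n^{O(1)}$ sets $W_B$. By Lemma~\ref{lem:conc}(i), whp
$f(x)$ meets each in at most $4K$ cells, and (i) follows. For (ii),
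apply Lemma~\ref{lem:conc}(ii) repeatedly with $W_B=W(H[B])$. For the
last claim use $W_B=W(H_c[B])$, where $c$ is the first term of $B$.
\end{prf}

Fix a large $n^{1-\eps}$-spread piece $G$ of $X$, with kernel $R_0$ of
size $O(1)$, and an integer $s=O(1)$ with $|G|\geq n!\,n^{-s}$. For a
target cell $c$ and a source cell $\sigma\notin R_0$, put
\[
\pi_c(\sigma)=n\,|G[c](\sigma)|/|G|.
\]
Let $\psi(c)$ be a cell $\sigma\notin R_0$ maximizing $\pi_c(\sigma)$.
The next lemma is in the spirit of direct product testing~\cite{DS}.

\begin{lem}\label{lem:psi}
$\pi_c(\psi(c))\geq1-\eps$ for all $c$ outside a set $W_1$ of at most
$2nL^8$ cells.
\end{lem}
\begin{prf}
Otherwise the inequality fails on a set $W$ of at least $nL^8$ cells
outside $W(G)$. Let $t=\lceil8(\lambda+|R_0|+s+1)/\eps\rceil$ and draw
$A=(c_1,\ldots,c_t)$ uniformly from $W^t$. This sequence is
$L^7$-diffuse. Call $A$ good if its terms are distinct and
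$|G[A]|\geq(1-L^{-1/2})n^{-t}|G|$. Whp $A$ is good.

For good $A$, partition $G[A]$ by Lemma~\ref{lem:pieces}(ii), and
choose a piece with probability proportional to its size. For
$\sigma\notin R_0$, let $v_A(\sigma)$ be the probability that its
kernel contains $\sigma$. Put $v_A=0$ if $A$ is not good. Then
\begin{equation}\label{eq:v}
0\leq v_A\leq1,\qquad\|v_A\|_1\leq s+t,\qquad
v_A(\sigma)\leq(1+o(1))\,n^t|G[A](\sigma)|/|G|.
\end{equation}

For good $A,A'$, Lemma~\ref{lem:pair}(i) and (\ref{eq:loss}) show that
any kernel for $A$ and any kernel for $A'$ share at least
$|A\cap A'|-\lambda$ cells. Thus
$\langle v_A,v_{A'}\rangle\geq|A\cap A'|-\lambda-|R_0|$. Form $A'$ from
$A$ by resampling each term independently with probability $1/2$. Then
\begin{equation}\label{eq:low}
\E\langle v_A,v_{A'}\rangle\geq t/2-\lambda-|R_0|-o(1).
\end{equation}

Take the orthogonal Efron--Stein decomposition~\cite{ES}
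$v_A=\sum_Iv^I$. Here $v^I$ depends only on the $c_i$ with $i\in I$
and has mean zero in each of them. With $w_{i,c}=\E(v_A\mid c_i=c)$,
we obtain
\begin{equation}\label{eq:up}
\E\langle v_A,v_{A'}\rangle=\sum_I2^{-|I|}\E\|v^I\|_2^2
\leq\|\E v_A\|_2^2+\frac14\sum_{i=1}^t\E_c\|w_{i,c}\|_2^2
+\frac14\E\|v_A\|_2^2.
\end{equation}
The last term is at most $(s+t)/4$. Apply Lemma~\ref{lem:diffuse}(ii)
to $G(\sigma)$ with the sequence $A$, and to $G[c](\sigma)$ with the
terms other than $c_i$. By (\ref{eq:v}), uniformly in $\sigma$ and
$c\in W$,
\[
\E v_A(\sigma)\leq|G(\sigma)|/|G|+o(1)=o(1),\qquad
w_{i,c}(\sigma)\leq\pi_c(\sigma)+o(1).
\]
So the first term of (\ref{eq:up}) is $o(1)$.

Entries of $w_{i,c}$ not exceeding $\eps/(2s+2t)$ contribute at most
$\eps/2$ to $\|w_{i,c}\|_2^2$. There are $O(1)$ other entries, each at
most $1-\eps+o(1)$. Their sum is at most $1+o(1)$, because
$|G[c]|=(1+o(1))|G|/n$, while any two cells outside $R_0$ lie together
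in at most $n^{-2+2\eps}|G|$ members of $G$. Hence
$\|w_{i,c}\|_2^2\leq1-\eps/2+o(1)$. Now (\ref{eq:low}) and
(\ref{eq:up}) give $\eps t/8\leq\lambda+|R_0|+s/4+o(1)$, contrary to
the choice of $t$.
\end{prf}

\begin{lem}\label{lem:inj}
The map $\psi$ is injective outside a set $W_0\supseteq W_1$ of at
most $nL^{13}$ cells.
\end{lem}
\begin{prf}
For $\sigma\notin R_0$, let $F_\sigma=\psi^{-1}(\sigma)\setminus W_1$.
For $c\in F_\sigma$ we have $|G(\sigma)[c]|\geq0.9|G|/n$, whereas
$|G(\sigma)|=o(|G|)$. Thus $F_\sigma\subseteq W(G(\sigma))$ and
$|F_\sigma|\leq2nL^6$.

Let $Y$ consist of the $\sigma\notin R_0$ with $|G(\sigma)|>1.1|G|/n$,
so that $|Y|\leq2nL^6$, and let $W_2=\bigcup_{\sigma\in Y}F_\sigma$.
There are at least $0.9|G||W_2|/n$ pairs $(c,x)$ with $c\in W_2$ and
$x\in G[c](\psi(c))$. Apart from $O(n^2\nu)$ permutations,
$|x\cap Y|$ and all the $|f(x)\cap F_\sigma|$ are at most $8L^6$. So
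there are at most $65L^{12}|G|$ such pairs, and $|W_2|=O(nL^{12})$.

Take a maximal collection of disjoint pairs $\{c,c'\}$ outside
$W_1\cup W_2$ with $\psi(c)=\psi(c')$, and let $w$ be their number.
Each pair lies in $f(x)$ for at least $(0.9+0.9-1.1)|G|/n$ members of
$G$. A uniform $u\in S_m$ contains $h=\lceil L^3\rceil$ of the pairs
with probability at most $\binom wh(e/m)^{2h}\leq e^{2h}/h!$. So at
most $\nu$ members of $X$ have $h$ pairs in their image. It follows
that $0.7w|G|/n\leq h|G|+n\nu$, and $w=O(nL^3)$. Let $W_0$ be the
union of $W_1$, $W_2$ and these pairs.
\end{prf}

Call a cell $c\in f(x)\setminus W_0$ \emph{regular for $x$} if
$\psi(c)\in x$, and \emph{false for $x$} otherwise. For contraction,
with $\psi$ the identity, the false cells are those inserted by the
repair. Let $X'$ be the set of $x\in X$ for which all but at most
$L^{14}$ cells of $f(x)$ are regular.

\begin{lem}\label{lem:regular}
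$|X'|=(1-o(1))|X|$.
\end{lem}
\begin{prf}
All but $\nu$ members of $X$ have $|f(x)\cap W_0|\leq4L^{13}$. All but
$O((n-a-1)!)=o(|X|)$ have $|x\cap R_0|\leq a$. Let $B$ consist of the
$x\in X$ with $|x\cap R_0|\leq a$ and more than $L^8$ false cells. It
suffices to rule out $|B|\geq|X|/n$.

Assuming this inequality, choose $x\in B$ uniformly, and then a uniform
sequence $A=(c_1,\ldots,c_\tau)$ of distinct false cells for $x$. In
each order of its terms, $A$ is $L^7$-diffuse. Apply
Lemma~\ref{lem:diffuse}(ii) with $H=G$ and with $H_c=G[c](\psi(c))$.
By Lemma~\ref{lem:psi}, whp
\[
|G[A]|\leq(1+o(1))\frac{|G|}{n^\tau},\qquad
|G[A](\psi(c_i))|\geq(1-\eps-o(1))\frac{|G|}{n^\tau}
\quad\mbox{for all }i.
\]
Then $G[A](\psi(A))$ has at least $(1-\tau\eps-o(1))|G|/n^\tau$
members. By Lemmas~\ref{lem:inj} and~\ref{lem:pair}(ii), it is
$L^2$-spread with kernel $R_0\cup\psi(A)$.

Let $B_A$ consist of the members of $B$ for which all terms of $A$ are
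false. Each of the at most $n^{2\tau}$ values of $A$ has probability at
most $|B_A|/|B|$. So whp $|B_A|\geq n^{-2\tau-1}|B|$.

Fix $A$ with both properties, and take a piece of $B_A$ from
Lemma~\ref{lem:pieces}(i). Its kernel misses $\psi(A)$ and has at most
$a$ cells in $R_0$. Lemma~\ref{lem:pair}(i) gives $x,y\in X[A]$ with
$|x\cap y|\leq a$. By (\ref{eq:loss}) the loss is at least
$\tau-a>\lambda$, a contradiction.
\end{prf}

\section{Optimality and Rigidity of Contraction for Fixed $k$}
The permutations fixing the last $k-j$ points form a copy of
$S_{m+j}$, on which $\CT^j$ has loss at most $3j$. This is the lower
bound in Theorem~\ref{thm:three}. For the upper bound, put
$p=j+1\leq k$ and suppose that $f:X\to S_m$ has loss at most
$\lambda<3p$, with
\begin{equation}\label{eq:big}
|X|>(m+p-1)!\,L^{52k}.
\end{equation}
Section~\ref{sec:structure} applies with $a=k$. We shall find two
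permutations such that $p$ false cells of each are regular for the
other.

\begin{lem}\label{lem:label}
Under (\ref{eq:big}), there is a set $X''\subseteq X'$ of size
$(1-o(1))|X|$ with the following property. Each $x\in X''$ has a
sequence $T(x)$ of $p$ distinct false cells, and $T(x)$ is
$L^{15}$-diffuse for uniform $x\in X''$.
\end{lem}
\begin{prf}
For each $u\in f(X')$, fix $x_u\in X'$ with $f(x_u)=u$. For $x\in X'$
with $f(x)=u$, let $D(x)$ be the set of cells regular for $x_u$ and
false for $x$. The map $\psi$ injects $D(x)$ into $x_u\setminus x$, so
$|D(x)|\leq\lambda$.

We choose $c_1,\ldots,c_p\in D(x)$ in stages. At stage $i$, group the
surviving permutations by $(f(x),c_1,\ldots,c_{i-1})$. Call a cell
\emph{popular} in a group if it lies in $D(x)$ for more than a fraction
$L^{-16}$ of the group. There are at most $\lambda L^{16}$ popular
cells, and $c_1,\ldots,c_{i-1}$ are among them. If $D(x)$ has an
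unpopular cell, take one as $c_i$. Otherwise discard $x$.

If $x$ is discarded, each cell of $x_u\setminus x$ is either the image
of a popular cell, or one of the at most $k+L^{14}$ cells of $x_u$
that are not images of cells regular for $x_u$. So each group loses at
most $(\lambda L^{16}+L^{14}+k+1)^\lambda\leq L^{51k}$ members. Over
all stages there are at most $p\,m!\,m^{p-1}\leq p\,(m+p-1)!$ groups.
By (\ref{eq:big}), only $o(|X|)$ permutations are discarded.

Complete the sequences of discarded permutations by uniformly random
cells of $f(x)$. For uniform $x\in X'$, given
$f(x),c_1,\ldots,c_{i-1}$, each value of $c_i$ then has probability at
most $L^{-16}+1/m$. Apply Lemma~\ref{lem:diffuse}(i) and condition on
survival.
\end{prf}

Write $H\langle T\rangle$ for the set of $x\in H$ for which all terms
of $T$ are regular.

\begin{lem}\label{lem:extend}
If $H\subseteq X'$ is large and $T$ is an $L^{15}$-diffuse sequence of
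length $p$, then whp $|H\langle T\rangle|\geq(2n)^{-p}|H|$.
\end{lem}
\begin{prf}
We have $\sum_c|H[c]\setminus H\langle c\rangle|\leq L^{14}|H|$, so at
most $4nL^{14}$ terms of this sum exceed $|H|/(4n)$. For every other
$c\notin W(H)$ we get $|H\langle c\rangle|\geq|H|/(2n)$. Repeat with
$H\langle c_1\rangle$ in place of $H$, and so on.
\end{prf}

\begin{prf}[Proof of Theorem~\ref{thm:three}]
Split $X''$ according to $T(x)$, and discard the classes with fewer
than $n^{-2p-1}|X''|$ members. Partition the others by
Lemma~\ref{lem:pieces}(i). The resulting pieces cover $(1-o(1))|X|$
permutations. Choose two of these permutations independently and
uniformly. Let $H,H'$ be their pieces, $R,R'$ the kernels, and $T,T'$
their sequences. Then $T'$ is $L^{15}$-diffuse and independent of
$(H,R,T)$, and symmetrically. Whp the following hold.
\begin{enumerate}
\item The sets $T\cap T'$, $\psi(T')\cap R$ and $\psi(T)\cap R'$ are
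empty. Indeed, by Lemma~\ref{lem:inj} each sequence has to avoid only
$O(1)$ cells.
\item $|H\langle T'\rangle|\geq(2n)^{-p}|H|$ and
$|H'\langle T\rangle|\geq(2n)^{-p}|H'|$, by Lemma~\ref{lem:extend}.
\item $|R\cap R'|\leq k-p$. Indeed, only $O((m+p-1)!)=o(|X|)$
permutations contain $k-p+1$ cells of $R$.
\end{enumerate}
Fix such a choice. By Lemma~\ref{lem:pair}(ii), $H\langle T'\rangle$
and $H'\langle T\rangle$ are $L^2$-spread with kernels
$R\cup\psi(T')$ and $R'\cup\psi(T)$. The terms of $T$ are false
throughout $H$, so $R\cap\psi(T)=\emptyset$. Likewise
$R'\cap\psi(T')=\emptyset$, and injectivity gives
$\psi(T)\cap\psi(T')=\emptyset$. So the two kernels meet exactly in
$R\cap R'$.

Lemma~\ref{lem:pair}(i) now gives $x,y$ with $|x\cap y|\leq k-p$ and
$T\cup T'\subseteq f(x)\cap f(y)$. By (\ref{eq:loss}) the loss is at
least $k+2p-(k-p)=3p>\lambda$. Hence (\ref{eq:big}) is impossible.
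The last assertion follows because $(n-1)!\,L^{52k}<n!$ for large $n$.
\end{prf}

We return to the hypotheses of Theorem~\ref{thm:rigid}, and put
$K=L^{14}$. For a source line $\ell$, let
$F_\ell=\psi^{-1}(\ell)\setminus W_0$, so that $|F_\ell|\leq n$. Let
$\ell^*$ be a target line containing the most cells of $F_\ell$, and
put $h_\ell=|F_\ell\cap\ell^*|$.

\begin{lem}\label{lem:lines}
$\sum_\ell(n-h_\ell)=O(Kn)$.
\end{lem}
\begin{prf}
For $u\in S_m$, let $g(u)$ count the lines $\ell$ with
$|u\cap F_\ell|\geq2$. A transposition changes $g$ by at most $4$, and
$g(u)\geq i$ is certified by at most $2i$ cells of $u$. For such a
function of a uniform permutation, with median $M$, McDiarmid's
inequality~\cite{McD} gives
\[
\Pr(|g-M|\geq z)\leq4e^{-\gamma z^2/(M+z)}\qquad(z>0),
\]
where $\gamma>0$ is absolute. For $x\in X'$, each $F_\ell$ contains at
most one cell regular for $x$, so $g(f(x))\leq2K$. As
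$|f(X')|\geq m!\,n^{-O(1)}$, this forces $M<4K$, and so $\E g=O(K)$.

Let $b_\ell$ count the pairs in $F_\ell$ not on a common line. Given
that $u$ contains such a pair, the expected number of its other cells
in $F_\ell$ is at most $2$. So with conditional probability at least
$1/2$, the set $u\cap F_\ell$ has at most $5$ cells and at most $10$
pairs. Hence $\Pr(|u\cap F_\ell|\geq2)\geq b_\ell/(20n^2)$, and
$\sum_\ell b_\ell=O(Kn^2)$.

Put $r_\ell=|F_\ell|-h_\ell$ and suppose $|F_\ell|\geq n/2$. If
$h_\ell\geq n/8$, then $b_\ell\geq r_\ell(h_\ell-1)$. Otherwise each
cell shares a line with fewer than $n/4$ cells of $F_\ell$, and
$b_\ell\geq|F_\ell|n/8$. In both cases $r_\ell\leq9b_\ell/n$. If
$|F_\ell|<n/2$, then $r_\ell\leq n-|F_\ell|$. The lemma follows, since
$\sum_\ell(n-|F_\ell|)=2(n^2-m^2+|W_0|)=O(Kn)$.
\end{prf}

\begin{prf}[Proof of Theorem~\ref{thm:rigid}]
Call $\ell$ good if $h_\ell>0.9n$. All but $O(K)$ source lines are
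good. The sets $F_\ell$ of parallel lines are disjoint, so
$\ell\mapsto\ell^*$ is injective on good rows and on good columns.
Call a source cell $\ell\cap\ell'$ good if $\ell,\ell'$ are good, the
lines $\ell^*,\ell'^*$ cross in a single cell $c\notin W_0$, and
$\psi(c)=\ell\cap\ell'$. At most $n$ pairs of a good row and a good
column have $\ell^*=\ell'^*$. So by Lemmas~\ref{lem:inj}
and~\ref{lem:lines}, all but $O(Kn)$ source cells are good.

Some row $\ell$ has $n-O(K)$ good cells. Inversion is an isometry
commuting with $\CT$. So, replacing $f(x)$ by $f(x)^{-1}$ if
necessary, we may assume that $\ell^*$ is a row. Then $n-O(K)$ good
columns correspond to columns. One of them has $n-O(K)$ good cells, so
$n-O(K)$ good rows correspond to rows. Thus there are
$\alpha,\beta\in S_n$ with $\psi(i,j)=(\alpha(i),\beta(j))$ for all but
$O(Kn)$ target cells.

By Lemmas~\ref{lem:conc}(i) and~\ref{lem:regular}, for all but $o(|X|)$
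members $x$, all but $O(K)$ cells $(i,j)$ of $f(x)$ are regular and
satisfy this identity. Each of these cells belongs to
$\beta^{-1}x\alpha$, and hence to $\CT^k(\beta^{-1}x\alpha)$.
\end{prf}

\section{Improved Puncturing for Large $k$ by Tournaments and Layered
Encoding}
Contraction loses $3k$ when the repair of $x$ lies in $y$ and the
repair of $y$ lies in $x$. For large $k$ the repair can be drawn almost
entirely from a sparse set of cells. We choose that set by a tournament
of the kind constructed by Erd\H{o}s~\cite{Erd}, so that at most one of
the two overlaps is large.

\begin{lem}\label{lem:tour}
Suppose $n>10\sqrt{nL}$, and let $s=\lceil5\sqrt{nL}\rceil$ and
$N=\lfloor e^{0.9s}\rfloor$. There are sets
$Y_1,\ldots,Y_N\subseteq Z_m^2$ and a tournament on $\{1,\ldots,N\}$
such that:

(i) every $Y_i$ meets every $I\times J\subseteq Z_m^2$ with
$|I|=|J|=s$;

(ii) every $x\in S_n$ has $|x\cap Y_i|\geq s$ for fewer than $s$
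indices $i$;

(iii) for every set of at most $s$ indices, another index beats them
all.
\end{lem}
\begin{prf}
The hypothesis gives $n>600$ and $s>300$. Put each cell in each $Y_i$
independently with probability $\zeta=3L/s$. Then (i) fails with
probability at most $Nn^{2s}e^{-\zeta s^2}=Nn^{-s}<1/2$. For fixed $x$
and $i$,
\[
\Pr(|x\cap Y_i|\geq s)\leq(en\zeta/s)^s\leq(3e/25)^s\leq e^{-s}.
\]
So (ii) fails with probability at most
$n!\,N^se^{-s^2}\leq e^{-0.06s^2}<1/2$. A random tournament fails (iii)
with probability at most $N^s\exp(-(N-s)2^{-s})$. This is less than
$1$, because $(N-s)2^{-s}\geq e^{0.2s}>s^2$.
\end{prf}

\begin{lem}\label{lem:anti}
Fix $0<\delta<1/2$. For $\lambda\geq1$,
\[
P[n,\lambda]\leq e^{O_\delta(\lambda)}
\max\{n^{1/(2-2\delta)},\lambda\}^{\lambda+1}.
\]
\end{lem}
\begin{prf}
Let $\Gamma$ have diameter at most $\lambda$. Fix a most frequent value
at each position $i$, and let $p_i$ be the fraction of $\Gamma$
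deviating from it. Two independent uniform members differ at $i$ with
probability at least $\max\{p_i,2p_i(1-p_i)\}$. So
$I=\{i:p_i\geq\delta\}$ has at most $\lambda/\delta$ elements.

Let $r$ and $s$ count the deviations of a member inside and outside
$I$. The mean of $r+(2-2\delta)s$ is at most $\lambda$. Thus at least
$|\Gamma|/(\lambda+1)$ members have $r+(2-2\delta)s\leq\lambda+1$. For
each of these $O(\lambda^2)$ pairs $(r,s)$, the deviating positions can
be chosen in at most $2^{|I|}n^s/s!$ ways. At most
$|I|+s=O_\delta(\lambda)$ symbols then remain to fill them. Since
$\lambda^s/s!\leq e^\lambda$, the pair $(r,s)$ accounts for at most
$e^{O_\delta(\lambda)}n^s\lambda^r$ members.
\end{prf}

\begin{prf}[Proof of Theorem~\ref{thm:two}]
For $k\leq10\sqrt{nL}$, contraction gives the upper bound. Otherwise
apply Lemma~\ref{lem:tour}. Call $i$ \emph{heavy for $x$} if
$|x\cap Y_i|\geq s$, and choose an index $i(x)$ that beats all indices
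heavy for $x$.

The partial permutation $x\cap Z_m^2$ leaves at most $k$ rows, and
equally many columns, empty. Take a maximal matching between them using
cells of $Y_{i(x)}$, and complete it arbitrarily to a perfect matching
$E(x)$. By (i), fewer than $s$ cells of $E(x)$ lie outside $Y_{i(x)}$.
Put $f(x)=(x\cap Z_m^2)\cup E(x)$.

Given $x$ and $y$, the indices $i(x)$ and $i(y)$ cannot beat each
other. So we may assume that $i(y)$ is not heavy for $x$. Then
$|x\cap E(y)|\leq2s-2$. Also
\[
f(x)\cap f(y)\subseteq(x\cap y)\cup(x\cap E(y))\cup E(x).
\]
By (\ref{eq:loss}), the loss is at most $2k+2s-2\leq2k+10\sqrt{nL}$.

For the lower bound, let $\lambda=\Lambda(n,k)\leq3k$. Some fibre of an
optimal map has at least $n!/m!\geq(n/e)^k$ members, and its diameter
is at most $\lambda$. For fixed $\delta$ and large $n$ we have
$\lambda\leq n^{1/(2-2\delta)}$. So Lemma~\ref{lem:anti} gives
$kL\leq(\lambda+1)L/(2-2\delta)+O_\delta(k)$. Hence
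$\lambda\geq(2-2\delta-o(1))k$ for every $\delta$.
\end{prf}

For Theorem~\ref{thm:one} we rewrite every position. We first pass to
words over a slightly smaller alphabet, and then back to permutations.
The unequal protection used in the first step resembles priority
encoding~\cite{PET}. Put
\[
b=\lceil\log_2n\rceil,\qquad c=\lceil4\log_2L\rceil,\qquad
q=2^{b-c}\leq2n/L^4.
\]

\begin{lem}\label{lem:layers}
Fix an integer $J\geq1$ and let $n$ be large. There is a map
$w:S_n\to Z_q^m$ such that $w(x)$ and $w(y)$ always agree in at most
$|x\cap y|+2n/J+J+1$ positions.
\end{lem}
\begin{prf}
Split $Z_m$ into groups $I_1,\ldots,I_J$ of size at most
$\lceil n/J\rceil$. Put $h=\lceil n/J^2\rceil$, $r_0=0$ and
$r_j=J^2(c+r_{j-1}+1)$. Then $c+r_J=O_J(c)<b$. For $i\in I_j$, drop the
last $c+r_j$ of the $b$ bits of $x(i)$. Let $D_j(x)$ be the string of
all bits dropped in $I_1,\ldots,I_{j-1}$. Its length does not depend on
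$x$ and is at most $n(c+r_{j-1})$.

Encode the strings of this length as words indexed by $I_j$, with
$r_j$-bit letters, so that different strings give words agreeing in
fewer than $h$ positions. A greedy choice works, because each chosen
word excludes at most a fraction $2^{n-r_jh}\leq2^{-n(c+r_{j-1})}$ of
all words. For $i\in I_j$, let $w(x)_i$ consist of the retained bits of
$x(i)$, followed by the letter at $i$ in the encoding of $D_j(x)$.

Given $x$ and $y$, let $I_j$ be the last group in which $w(x)$ and
$w(y)$ have at least $h$ agreements. If there is none, they have at
most $Jh$ agreements in all. Otherwise $D_j(x)=D_j(y)$, so every
agreement in an earlier group is an agreement of $x$ and $y$. The
other groups contribute at most $\lceil n/J\rceil+Jh$.
\end{prf}

\begin{prf}[Proof of Theorem~\ref{thm:one}]
Let $s=\lceil n/L\rceil$, and colour the cells of $Z_m^2$ independently
and uniformly from $Z_q$. Choose $s$ columns, and $s$ rows with a
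prescribed colour for each row. There are at most $4^nq^s=e^{O(n)}$
choices. The probability that none of the $s^2$ cells has the colour
prescribed for its row is at most $e^{-s^2/q}\leq e^{-nL^2/2}$. Fix a
colouring for which this never happens.

For $x\in S_n$, take a maximal matching among the cells $(i,j)$ of
colour $w(x)_i$. It misses fewer than $s$ rows. Complete it to a
permutation $f(x)\in S_m$. Apart from at most $2s$ rows, an agreement
of $f(x)$ and $f(y)$ is an agreement of $w(x)$ and $w(y)$. By
Lemma~\ref{lem:layers},
\[
k\leq\Lambda(n,k)\leq k+2n/J+J+1+2s.
\]
Since $J$ is arbitrary, the theorem follows.
\end{prf}

\section{Consequences for Permutation Arrays}
Theorem~\ref{thm:two} and (\ref{eq:transfer}) give the following.

\begin{cor}\label{cor:PA}
Let $1\leq k<n$ and $\lambda=2k+\lfloor10\sqrt{n\ln n}\rfloor$. For
$n\geq d>\lambda$,
\[
P(n-k,d-\lambda)\geq P(n,d).
\]
\end{cor}

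For $k>10\sqrt{n\ln n}$, this retains more distance than $k$
applications of Proposition~\ref{prop:YCY}. When
$k/\sqrt{n\ln n}\to\infty$, it asymptotically reaches the loss $2k$ of
Proposition~\ref{prop:ABL} with no condition on cycles.
Table~\ref{table:loss} collects the ranges in which $\Lambda(n,k)$ is
now known exactly or asymptotically.

\begin{table}[h]
\centering
\caption{Comparison of bounds on $\Lambda(n,k)$ for large $n$}
\label{table:loss}
\begin{tabular}{|l|c|c|l|}
\hline
Range of $k$ & Previous upper bound & $\Lambda(n,k)$ & Proved in\\
\hline
$k$ fixed & $3k$ & $3k$ & Theorem~\ref{thm:three}\\
$k=n^{1/2+o(1)}$, $k/\sqrt{n\ln n}\to\infty$ & $3k$ & $(2+o(1))k$ &
Theorem~\ref{thm:two}\\
$k=\Theta(n)$ & $\min\{3k,n\}$ & $(1+o(1))k$ & Theorem~\ref{thm:one}\\
\hline
\end{tabular}
\end{table}

\emph{Remark:} We have not determined $\Lambda(n,k)/k$ between these
ranges. Also, Theorem~\ref{thm:three} concerns maps that control all
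distances at once. It does not exclude better inequalities for
$P(n,d)$ obtained from maps adapted to one array or to one value
of~$d$.

\end{document}
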